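# Minimizing Sums and Maxima of $m\ge d$ Convex Functions with $\widetilde{\mathcal O}(md^{2/3})$ Component Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many component subgradients are needed to minimize the average, or the maximum, of $m$ bounded Lipschitz convex functions over a cube in $\mathbb R^d$. Cutting-plane methods use $\widetilde{\mathcal O}(md)$ queries. We prove that a randomized algorithm needs only $\widetilde{\mathcal O}((m+d)d^{2/3})$. The dependence on the accuracy is polylogarithmic, and no smoothness or sparsity is assumed. The bound counts queries only, and our algorithm is not computationally efficient. It tolerates oracles with adversarial, history-dependent additive error $\delta$, at a cost of $\mathcal O(\delta)$ in accuracy. For the maximum, under such oracles with $\delta\le d^{-3/2}$ and $m\ge d$, we prove that the bound is optimal up to logarithmic factors. We also prove that deterministic algorithms need $\Omega(md/\log d)$ queries for either problem at inverse polynomial accuracy, even with exact oracles.

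## 1 Introduction

Section 1.1 states the problem and its connection with optimal transport (OT). Section 1.2 reviews the known bounds and lists our results.

### 1.1 Convex Finite Sums

Let $\phi_1,\dots,\phi_m$ be convex functions of $d$ variables, and let $\mathcal Q=[-1,1]^d$. We consider

$$\min_{x\in\mathcal Q}\ \frac1m\sum_{i=1}^m\phi_i(x)\tag{Avg}$$

and

$$\min_{x\in\mathcal Q}\ \max_{1\le i\le m}\phi_i(x).\tag{Max}$$

A *query* evaluates one component and its subgradient at one point. An *$\epsilon$-solution* is a point of $\mathcal Q$ whose objective value is within $\epsilon$ of the minimum.

Problem (Avg) is the Lagrange dual of a problem with $m$ separable blocks and $d$ linear constraints. The semi-dual of OT between two distributions on $n$ points has $m=d=n$. Luo, Xie and Huo [1] used this structure in their accelerated variance-reduced method, PDASMD. It needs smooth components and a mirror function, and its cost is polynomial in $1/\epsilon$.

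We ask whether sampling components still helps when there is no smoothness, the accuracy is high, and $m$ is no larger than $d$.

### 1.2 Literature Review

**Table 1.** Component queries on $\mathcal Q$, with logarithmic factors omitted. Here $\bar L$ is the average smoothness and $\gamma$ is the condition number of the mirror function.

| Algorithm | Problem | Queries | Extra assumption |
|---|---|---|---|
| Stochastic subgradient [3] | Avg | $d/\epsilon^2$ | none |
| Cutting planes [3, 4] | both | $md$ | none |
| Katyusha [2] | Avg | $m+\sqrt{m\gamma\bar L/\epsilon}$ | smoothness |
| Ball acceleration [6, 7] | Max | $md^{1/3}/\epsilon^{2/3}+d/\epsilon^2$ | none |
| Dong et al. [5] | Avg | $\sum_i d_i$ | $\phi_i$ uses $d_i$ known coordinates |
| PDASMD [1] | Avg | $\sqrt{m(m+\gamma)\bar L/\epsilon}$ | smoothness |
| **This paper** | both | $(m+d)\,d^{2/3}$ | none; computation is unrestricted |

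The earlier upper bounds fall into three groups.

- Gradient methods save on the dependence on $m$, but pay a power of $1/\epsilon$ or of a condition number.
- Cutting-plane methods depend logarithmically on $1/\epsilon$, but evaluate every component at each of $\widetilde{\mathcal O}(d)$ iterations.
- Structured methods do better for explicit linear programs [8], for components with small supports [5], and for sparse or low-rank components with known barriers [9].

For general convex components at high accuracy, $\widetilde{\mathcal O}(md)$ is the best published bound that we know.

Woodworth and Srebro [10] proved lower bounds for (Avg), and Carmon et al. [6] for (Max). In both works the dimension grows with $1/\epsilon$. Dorn [12] recently determined the cost of finding a few exceptional components in smooth nonconvex sums.

**Our Contribution.**

- We solve both problems with $\widetilde{\mathcal O}((m+d)d^{2/3})$ randomized queries and unrestricted computation (Theorem 1). For $m=d=n$, this reduces $n^2$ to $n^{5/3}$.
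- We prove a matching lower bound for (Max) when $m\ge d$ and the oracle is adversarially inexact (Theorem 2).
- We prove that deterministic algorithms cannot improve on cutting planes by more than logarithmic factors at inverse polynomial accuracy (Theorem 3).

The upper bound uses several known ideas:

- the reduction to a Bayesian problem, with information as a potential [16, 17];
- Clarkson's reweighting [13];
- the outlier removal of Dunagan and Vempala [14];
- the entropic barrier of Bubeck and Eldan [15].

The main new step is Lemma 3. It shows that cuts at a randomly perturbed posterior mean make progress even when the posterior is far from log-concave.

**Paper Organization.** Section 2 gives the algorithm and the upper bound. Section 3 gives the lower bounds, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Posterior-Mean Cutting Planes (PMCP)

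### 2.1 Definition and Notation

**Notations.** We assume $m,d\ge2$ and write $\mathcal B=[-2,2]^d$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_M^2=u^TMu$. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\log(md/\epsilon)$.

**Assumption 1.** Each $\phi_i:\mathcal B\to[-1,1]$ is convex and $1$-Lipschitz.

Other bounds, radii and $\ell_p$ norms reduce to this case by scaling. This changes only the arguments of the logarithms in Theorem 1.

**Definition 1 ($\delta$-oracle).** On a query $(i,x)$ with $x\in\mathcal B$, a $\delta$-oracle returns an affine function $p$ such that

$$\|\nabla p\|\le1,\qquad p\le\phi_i\ \text{ on }\mathcal B,\qquad p(x)\ge\phi_i(x)-\delta.$$

The functions are fixed in advance, but the choice of $p$ may depend on all earlier queries. The case $\delta=0$ is the usual exact oracle.

### 2.2 General Formulation and PMCP Algorithm

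We first solve a feasibility problem with a known prior. Fix $0<r\le1/2$ and the grid $\mathcal G=\mathcal Q\cap(r/\sqrt d)\mathbb Z^d$. An *instance* consists of

- convex $1$-Lipschitz functions $f_1,\dots,f_m$ on $\mathcal B$;
- a deterministic $\delta$-oracle for them;
- a target $x^*\in\mathcal G$ with $f_i(x^*)\le-r$ for all $i$.

The instance is drawn from a known prior with finite support. At any moment, let $\nu$ be the posterior law of $x^*$, and put

$$z=\mathbb E_\nu x,\qquad C=\operatorname{Cov}_\nu(x)+r^2I.$$

For a sufficiently large absolute constant $c$, set

$$\Lambda=\lceil c\log(md/r)\rceil,\qquad \beta=\frac1{\Lambda\sqrt d},\qquad L=\lceil d^{2/3}\Lambda^2\rceil,\qquad \rho=60\Lambda\sqrt{d/L}.$$

For $g\in\mathbb R^d$, let $\chi_g(x)=\beta\langle g,C^{-1/2}(x-z)\rangle$. We call $g$ *typical* if

$$\beta\|g\|\le\tfrac14\qquad\text{and}\qquad \mathbb E_\nu\big(|\chi_g|-\tfrac14\big)_+\le\frac r{8\sqrt d}.\tag{1}$$

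An answer $p$ at $x$ *rejects* if $p(x)>r$. It *flags* if $p(x)>r+\delta$.

**Algorithm 1 (PMCP).** Start with weights $\omega_i=\omega_i'=1$. Repeat the following *trial* until $\Lambda L$ passes are complete.

1. **Trim.** While $O=\{x:\|x-z\|^2_{C^{-1}}>d\Lambda\}$ has positive posterior mass, condition on $x^*\notin O$ and recompute $z$ and $C$. Then hold $z$ and $C$ fixed through Step 5.
2. **Draw probes.** Draw independent $g_1,\dots,g_\Lambda\sim N(0,I)$. The *probes* are the points $z+\beta C^{1/2}g_l$.
3. **Screen the probes.** Draw $32\Lambda^2$ independent indices with probabilities proportional to $\omega'$. Query each at all probes. If some answer rejects, end the trial.
4. **Screen the center.** Draw $\Lambda^2L$ independent indices with probabilities proportional to $\omega$. Query each at $z$. If some answer rejects, end the trial.
5. **Pass.** Give this pass the next number $t$ and record $(z_t,C_t)=(z,C)$. Query every component at $z$ and at all probes. Double $\omega_i$ if component $i$ flags $z$. Double $\omega_i'$ if it flags at least one probe.
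6. **Repair.** For each $i$ that flagged $z_t$, query $i$ at the current posterior mean, updating the posterior each time, until the answer does not reject. Call the last point $z_{t,i}$.

Divide the passes into consecutive windows $W_1,\dots,W_\Lambda$ of length $L$. Define

$$\|u\|_{(j)}^2=\frac1L\sum_{s\in W_j}\|u\|^2_{C_s^{-1}},\qquad \rho_t=\max_i\|z_{t,i}-z_t\|_{(j-1)}\quad(t\in W_j,\ j\ge2),$$

where an empty maximum is zero. *Retain* every pass in $W_1$ and every later pass with $\rho_t\le\rho$.

**Output** the weighted average $\bar x$ of the retained centers, where a center in $W_j$ has weight proportional to $2^j$.

The algorithm gives up and outputs $0$ if a vector $g_l$ is not typical, if the posterior becomes undefined, or if it reaches its query budget.

**Remark 1.** The exponent $2/3$ comes from the following balance, in which we ignore logarithms.

- Reweighting ensures that each component flags only a few centers.
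- The posterior mean is a martingale, so in most passes a repair moves it by at most $\sqrt{d/L}$.
- A pass in which a component flags nothing gives that component a feasible ellipsoid of radius $1/\sqrt d$ around the center.

The room gained in $L$ passes pays for a repair when $L/\sqrt d\ge\sqrt{d/L}$. This is the condition $L\ge d^{2/3}$.

**Proposition 1.** *For every finitely supported prior, Algorithm 1 with a budget of $\mathcal O((m+d)d^{2/3}\Lambda^7)$ queries returns $\bar x\in\mathcal Q$ such that*

$$\max_i f_i(\bar x)\le2\delta+2r$$

*with probability at least $0.9$ over the instance and the algorithm.*

The proof is in Appendix A. The minimax theorem then removes the prior.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $0\le\delta\le1$. There are randomized algorithms, with unrestricted computation, that make*

$$\mathcal O\Big((m+d)\,d^{2/3}\log^9\frac{md}\epsilon\Big)$$

*queries and have the following guarantee. For all functions satisfying Assumption 1 and every $\delta$-oracle, with probability at least $2/3$, they return a $(3\delta+\epsilon)$-solution of (Max) and a $(6\delta+\epsilon)$-solution of (Avg), respectively.*

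The proof is in Appendix B.

### 2.3 Applying to Linearly Constrained Problems and Optimal Transport

Consider

$$\min_{u_i\in U_i}\ \sum_{i=1}^m h_i(u_i)\qquad\text{s.t.}\qquad\sum_{i=1}^mA_iu_i=b\in\mathbb R^d.\tag{2}$$

Each $U_i$ is compact and convex, and each $h_i$ is continuous and $\mu$-strongly convex. A *best response* of block $i$ to prices $\lambda$ returns the minimizer $u_i(\lambda)$ of $h_i(u)+\langle\lambda,A_iu\rangle$ on $U_i$, together with its cost.

**Corollary 1.** *Suppose that (2) has a solution $u^*$ and a Lagrange multiplier $\lambda^*$. Suppose that a known $B\ge1$ bounds $\|\lambda^*\|_\infty$, $1/\mu$, $\|b\|$, and all values $|h_i(u)|$ and $\|A_iu\|$ for $u\in U_i$. For $0<\epsilon\le1/2$, with probability at least $2/3$, one can find $u$ with $\|u-u^*\|\le\epsilon$ from $\mathcal O((m+d)d^{2/3}\log^9(mdB/\epsilon))$ best responses.*

The proof is in Appendix B.

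**Remark 2.** For OT with marginals $p$ and $q$, the blocks are the rows of the plan. Take $U_i=p_i\Delta_n$, where $\Delta_n$ is the simplex, $A_i=I$ and $b=q$. Under the hypotheses of Corollary 1, transport with arbitrary strongly convex row costs needs $n^{5/3}$ row subproblems, up to logarithms. Cutting planes need $n^2$. We claim no faster running time for linear or entropic costs.

## 3 Lower Bounds

Theorem 1 with $\epsilon=\delta$ finds a $4\delta$-solution of (Max). The next theorem shows that its exponent cannot be improved for this task.

**Theorem 2.** *There is an absolute constant $c_1>0$ such that the following holds. Let $\alpha\ge1$ and $0<\delta\le d^{-3/2}$. Suppose that a randomized algorithm finds an $\alpha\delta$-solution of (Max) with probability at least $2/3$, for all functions satisfying Assumption 1 and every $\delta$-oracle. Then its worst-case number of queries is at least*

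$$\frac{m-1}8\left\lfloor c_1\Big(\frac d{\alpha\log(md)}\Big)^{2/3}\right\rfloor.$$

Thus, for $m\ge d$ and $0<\delta\le d^{-3/2}$, finding a $4\delta$-solution of (Max) takes $\widetilde\Theta(md^{2/3})$ queries.

The proof is in Appendix C. As in [6], we hide the links of a chain in random components. As in Bubeck et al. [11], a wall function masks the later links. The oracle error lets us use a wall that is simply a distance function.

**Theorem 3.** *Let $m\ge4$ and let $d$ be sufficiently large. Under Assumption 1 and with exact oracles, every deterministic algorithm needs $\Omega(md/\log d)$ queries in the worst case to find an $\epsilon$-solution in either of the following settings:*

- *problem (Max) with $\epsilon<1/(120d^2)$;*
- *problem (Avg) with $\epsilon<1/(120md^2)$.*

The proof is in Appendix D. As in [10], the adversary adds new pieces to components that were not queried recently. Here there are far more than $d$ queries, so the new pieces cannot be made orthogonal to all of them.

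## 4 Discussion and Future Study

We showed that randomization saves a factor of $d^{1/3}$ over cutting planes, up to logarithms, for all Lipschitz convex sums and maxima with $m\ge d$. Three questions remain.

The first concerns running time. Algorithm 1 computes exact posteriors, and Theorem 1 uses the minimax theorem. We do not know a polynomial-time algorithm with the same query bound.

The second concerns exact oracles. Theorem 2 uses history-dependent errors and applies only to (Max). We do not claim that the exponent $2/3$ is optimal for exact oracles or for (Avg).

The third concerns $m<d$. In that range the term $d^{5/3}$ dominates our bound. It comes from repeating Step 4 after each rejected center.

## Appendix A. Proof for Proposition 1

We use four standard facts.

- **(F1)** Under a log-concave density, a closed halfspace containing the mean has mass at least $1/e$. This is Grünbaum's inequality; see [18].
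- **(F2)** Let $z$ be an interior point of a convex body $P$. Among the densities on $P$ with mean $z$, the differential entropy is maximized by one whose logarithm is affine on $P$; see [15].
- **(F3)** If $G$ is a standard Gaussian vector independent of $X$, then the mutual information satisfies $I(X;X+G)\le\frac12\operatorname{tr}\operatorname{Cov}(X)$.
- **(F4)** For probability measures $\pi',\pi$ and any event $E$, we have $\mathrm{KL}(\pi'\|\pi)\ge\frac12\pi(E)-\pi'(E)$. This follows from the variational formula for $\mathrm{KL}$ with the test function $-\mathbf 1_E$. If $\pi'(E)=0$, then $\mathrm{KL}(\pi'\|\pi)\ge\pi(E)$.

We analyze an idealized run. At each trimming step it is told whether $x^*\in O$, and it stops with failure if so. Until that happens, it agrees with Algorithm 1. In the idealized run, $\nu$ is a true conditional law, so $\nu$ and $z$ are martingales.

We divide the run into *observations* of three kinds: one trimming answer, the executed part of Steps 2–5 of one trial, or one repair query. Primes on $\nu$, $z$ and $C$ denote values after an observation. A *potential* is a bounded supermartingale along the observations. The expected sum of its conditional expected decreases is at most its range.

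Throughout, $r^2I\preceq C\preceq(d+1)I$. The diagonal entries of $C$ are at most $2$, so typical probes lie in $\mathcal B$.

**Lemma 1 (Trimming).** *Trimming causes failure with probability at most $0.01$.*

*Proof.* The function $\log\det C$ is concave in $\nu$, so it is a potential. Its range is at most $d\log((d+1)/r^2)$. When trimming fails, we freeze it at its preceding value.

Consider a trimming step, and let $q=\nu(O)$. Markov's inequality gives $q\le1/\Lambda\le1/2$. Put $S=\mathbb E_\nu[\mathbf 1_O(x-z)(x-z)^T]$. If the run continues, then $C'\preceq(C-S)/(1-q)$. Hence

$$\log\det C'-\log\det C\le-\operatorname{tr}(C^{-1}S)+2qd\le-qd\Lambda/2.$$

The frozen process therefore decreases by at least $qd\Lambda/4$ in expectation at this step. The failure probability is the expected sum of the values $q$. It is at most $4\log((d+1)/r^2)/\Lambda$, which is at most $0.01$ for large $c$. ∎

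**Lemma 2 (Rejected centers).** *The expected number of trials ending in Step 4, plus the expected number of rejections in Step 6, is $\mathcal O(d\Lambda)$.*

*Proof.* Let $P$ be the set of points of $\mathcal B$ at which all answers received so far are nonpositive. Each point in the support of $\nu$ is the center of a ball of radius $r$ inside $P$. By convexity, so is $z$.

Let $\pi$ be the density in (F2), and let $V$ be its entropy. Then $V$ lies between the log-volume of a ball of radius $r$ and $d\log4$. Its range is $\mathcal O(d\Lambda)$.

After an observation, $P'\subseteq P$. Since $\log\pi$ is affine on $P$,

$$\mathrm{KL}(\pi'\|\pi)=-V'-\log\pi(z'),\qquad V=-\log\pi(z).$$

Using $\mathbb Ez'=z$, we obtain $V-\mathbb EV'=\mathbb E\,\mathrm{KL}(\pi'\|\pi)$. Thus $V$ is a potential.

If the observation contains an answer $p$ that rejects $z$, then the halfspace $\{p\ge p(z)\}$ is disjoint from $P'$. By (F1) and (F4), $\mathrm{KL}(\pi'\|\pi)\ge1/e$. Summing over observations proves the claim. ∎

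A rejected probe may remove very little posterior mass. We show that the mass it removes then lies far beyond the cut. Such mass remains visible after strong Gaussian blurring, and a strongly blurred target carries little information in total.

**Lemma 3 (Rejected probes).** *The expected number of trials ending in Step 3 is $\mathcal O(d^{3/2}\Lambda^3)$.*

*Proof.* **Step 1: the potentials.** Let $H(\nu)$ be the Shannon entropy. It lies in $[0,\log|\mathcal G|]$, and

$$H(\nu)-\mathbb EH(\nu')=\mathbb E\,\mathrm{KL}(\nu'\|\nu).\tag{3}$$

For $0\le j\le\lceil\log_2\sqrt d\rceil$, define

$$\Psi_j(\nu)=\min_{\Sigma\succ0}\Big\{4^jI\big(X;X+2^j\Sigma^{1/2}G\big)+\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}C)\Big\},\qquad X\sim\nu.$$

The minimum exists because the expression is continuous and coercive. Nonnegativity of mutual information, and (F3) at $\Sigma=C$, give

$$\log\det C+d\le\Psi_j(\nu)\le\log\det C+3d/2.$$

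So $H+\sum_j\Psi_j$ has range $\mathcal O(d\Lambda^2)$.

Let $\Sigma_j$ be a minimizer, and let $N_j$ be the law $N(0,4^j\Sigma_j)$. The mutual information equals the entropy of $\nu*N_j$ minus that of $N_j$. Use the same $\Sigma_j$ for $\nu'$, and recall that $\mathbb EC'\preceq C$. This gives

$$\Psi_j(\nu)-\mathbb E\Psi_j(\nu')\ge4^j\,\mathbb E\,\mathrm{KL}(\nu'*N_j\,\|\,\nu*N_j).\tag{4}$$

We also claim that

$$\Sigma_j\preceq\tfrac32C.\tag{5}$$

To see this, replace $\Sigma_j^{-1}$ by $\Sigma_j^{-1}+\tau aa^T$ for a vector $a$ and $\tau>0$. This is equivalent to also observing $\sqrt\tau\langle a,X\rangle+2^jG'$, with independent standard Gaussian noise $G'$. The two observations are independent given $X$, so by (F3) the first term grows by at most $\tau a^TCa/2$. The second term changes by $-\log(1+\tau a^T\Sigma_ja)$, and the third by $\tau a^TCa$. Minimality as $\tau\downarrow0$ proves (5).

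**Step 2: the negative part of the cut.** Suppose that $p$ rejects the probe $z+\xi$, where $\xi=\beta C^{1/2}g$ and $g$ is typical. Put $s=-p$, $a=\nabla s$ and $D=\mathbb E_\nu|s-s(z)|$. We have

$$\xi=\mathbb E_\nu[\chi_g(x)(x-z)]+\beta r^2C^{-1/2}g.$$

The last term has norm at most $r/4$. By (1) and $\|x-z\|\le2\sqrt d$, it follows that $|\langle a,\xi\rangle|\le D/4+r/2$. Since $s(z+\xi)<-r$,

$$s(z)\le D/4-r/2.\tag{6}$$

If $s(z)<-r$, add a positive constant to $s$ so that $s(z)=-r$. Inequality (6) still holds, and $s\ge0$ on the support of $\nu'$.

By (6),

$$\mathbb E_\nu s_-\ge D/2-s(z)_+\ge D/4,\qquad \mathbb E_\nu s_-\ge-s(z)\ge r/2-D/4.$$

Hence $\mathbb E_\nu s_-\ge\max(D,r)/4$.

Let $\sigma^2=\operatorname{Var}_\nu(s)+r^2$, so that $\sigma^2\ge a^TCa$. After trimming, $|s-s(z)|\le\sigma\sqrt{d\Lambda}$ on the support of $\nu$. Thus $\sigma^2\le\sigma\sqrt{d\Lambda}\,D+\sigma r$, and so $\sigma\le2\sqrt{d\Lambda}\max(D,r)$. The variable $Y=s_-/\sigma$ therefore satisfies

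$$0\le Y\le\sqrt{d\Lambda}+1,\qquad \mathbb E_\nu Y\ge\frac1{8\sqrt{d\Lambda}}.\tag{7}$$

**Step 3: the decrease.** Put $q_*=\nu(Y>0)$ and $q_j=\nu(Y>2^j\sqrt\Lambda)$. Splitting the range of $Y$ dyadically gives

$$\mathbb E_\nu Y\le\sqrt\Lambda\Big(q_*+\sum_j2^{j+1}q_j\Big).\tag{8}$$

By (F4), $\mathrm{KL}(\nu'\|\nu)\ge q_*$.

Let $E_j=\{x:s(x)<-2^j\sigma\sqrt\Lambda\}$. Symmetry of $N_j$ gives $(\nu*N_j)(E_j)\ge q_j/2$. Since $s\ge0$ under $\nu'$, (5) and the Gaussian tail bound give $(\nu'*N_j)(E_j)\le e^{-\Lambda/3}$.

We now apply (F4), (7) and (8). On every trial that ends in Step 3,

$$\begin{aligned}\mathrm{KL}(\nu'\|\nu)+\sum_j4^j\,\mathrm{KL}(\nu'*N_j\|\nu*N_j)&\ge q_*+\frac14\sum_j4^jq_j-6de^{-\Lambda/3}\\&\ge\frac1{64\Lambda\sqrt d}-6de^{-\Lambda/3}\ \ge\ \frac1{100\Lambda\sqrt d}.\end{aligned}$$

Summing (3) and (4) over the observations proves the lemma. ∎

Let $K_i=\{x\in\mathcal B:f_i(x)\le r+2\delta\}$. This set is closed and convex. It contains every point at which component $i$ was queried and did not flag. In particular, it contains every $z_{t,i}$.

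**Lemma 4 (Passes).** *With probability at least $0.99$, the following statements hold for every $i$.*

1. *Component $i$ flags the center in at most $k=\log_2(em)$ passes.*
2. *It flags the center or a probe in at most $L/8$ passes.*
3. *If it flags nothing in pass $t$, then $z_t+u\in K_i$ whenever $\|u\|_{C_t^{-1}}\le\beta/2$.*

*Also, with probability at least $0.99$, all vectors drawn in Step 2 are typical.*

*Proof.* The budget bounds the number of trials by a fixed polynomial in $m$, $d$ and $\Lambda$. For large $c$, we may therefore take union bounds over events of probability $\operatorname{poly}(md/r)e^{-\Omega(\Lambda)}$ per trial.

A component can flag $x$ only if $f_i(x)>r+\delta$. In that case every legal answer at $x$ rejects. The set of such components is determined by the instance and $x$, independently of the sampled indices.

If this set has more than a $1/(\Lambda L)$ fraction of the weight $\omega$ at the center, then Step 4 misses it with probability at most $e^{-\Lambda}$. Excluding these events, the total weight never exceeds $m(1+1/(\Lambda L))^{\Lambda L}\le em$. Each flag doubles $\omega_i$, which proves statement 1.

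In the same way, Step 3 ensures that each pass doubles at most a $1/(32\Lambda)$ fraction of the weight $\omega'$. The total weight is then at most $me^{L/32}$. Statement 2 follows from $k+\log_2m+L/(32\log2)\le L/8$.

If $K_i$ has mass less than $3/4$ under $N(z,\beta^2C)$, then all $\Lambda$ probes lie in $K_i$ with probability at most $(3/4)^\Lambda$. Exclude these events too. A closed convex set that omits a point $z+u$ with $\|u\|_{C^{-1}}\le\beta/2$ lies in a halfspace of mass at most $\mathbb P(N(0,1)\le1/2)<3/4$. This proves statement 3.

Finally, for $x$ in the trimmed support, $\chi_g(x)$ is a centered Gaussian with variance at most $1/\Lambda$. Hence $\mathbb E_g(|\chi_g(x)|-1/4)_+\le e^{-\Lambda/32}$. Markov's inequality handles the second condition in (1). The first condition fails with probability at most $e^{-\Lambda}$. ∎

**Lemma 5 (Repairs).** *With probability at least $0.99$, at most $L/8$ passes are not retained.*

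*Proof.* Condition on the history at the end of window $W_{j-1}$, with no failure so far. The norm $\|\cdot\|_{(j-1)}$ is now fixed. Trimming gives $\|x^*-z_s\|^2_{C_s^{-1}}\le d\Lambda$ for all $s\in W_{j-1}$. The mean minimizes expected squared distance, so the posterior variance of $x^*$ in the norm $\|\cdot\|_{(j-1)}$ is at most $d\Lambda$.

For each later trial, consider the interval from the end of its trimming to the end of the trial. These intervals are disjoint, and their endpoints are stopping times. Apply Doob's $L^2$ inequality to the martingale $z$ on each interval, and use orthogonality of martingale increments. The expected sum of the squared maximal displacements is at most $4d\Lambda$.

This sum dominates $\sum_{t\in W_j}\rho_t^2$. Summing over windows gives $\mathbb E\sum_t\rho_t^2\le4d\Lambda^2$. With probability at least $0.99$, the number of passes with $\rho_t>\rho$ is therefore at most $400d\Lambda^2/\rho^2\le L/8$. ∎

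We can now prove Proposition 1.

*Proof.* A trial ending in Step 3 costs $\mathcal O(\Lambda^3)$ queries. A trial ending in Step 4 costs $\mathcal O(\Lambda^2L)$. A full trial costs $\mathcal O(m\Lambda+\Lambda^2L)$, plus its rejections in Step 6. By Lemmas 2 and 3, the expected total is

$$\mathcal O\big(d^{3/2}\Lambda^6+d\Lambda^3L+\Lambda L(m\Lambda+\Lambda^2L)\big)=\mathcal O\big((m+d)d^{2/3}\Lambda^7\big).$$

Set the budget to $100$ times this bound. With probability at least $0.9$, the run completes and the conclusions of Lemmas 4 and 5 hold. Assume that they do.

Fix $i$, and write $\bar x=\sum_tw_tz_t$ over the retained passes. We modify the terms of this sum so that each belongs to $K_i$.

Suppose that $i$ flags a retained center $z_t$ with $t\in W_j$ and $j\ge2$. Put $u=z_t-z_{t,i}$, so that $\|u\|_{(j-1)}\le\rho$. Among the passes $s\in W_{j-1}$,

- at most $L/8$ are not retained;
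- at most $L/8$ contain a flag by $i$;
- at most $L/4$ have $\|u\|_{C_s^{-1}}>2\rho$.

Let $S$ be the set of remaining passes, so $|S|\ge L/2$. Replace $z_t$ by $z_{t,i}$, and add $2u/|S|$ to the term of every $s\in S$. Since $w_t=2w_s$, the weighted sum does not change.

There are at most $k$ such operations. The total displacement of an unflagged center $z_s$ has $C_s^{-1}$-norm at most

$$\frac{8k\rho}L\le\frac{480k}{\Lambda^2\sqrt d}\le\frac\beta2.$$

By Lemma 4, the displaced center lies in $K_i$.

Finally, replace each center $z_t$ in $W_1$ that $i$ flags by $z_{t,i}$. The total weight of $W_1$ is at most $2^{2-\Lambda}$, so this moves the sum by at most $2^{3-\Lambda}\sqrt d\le r$.

Every term now belongs to $K_i$. Thus $\bar x$ is within distance $r$ of $K_i$, and $f_i(\bar x)\le2\delta+2r$. ∎

## Appendix B. Proof for Theorem 1 and Corollary 1

**Removing the prior.** Consider convex $1$-Lipschitz functions $f_i:\mathcal B\to[-3,3]$, with the promise that $\max_if_i\le-2r$ somewhere in $\mathcal Q$. Rounding such a point toward zero gives a target in $\mathcal G$.

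Fix a finite $r/4$-net of $\mathcal B$, and round every query to this net. Replace every answer $p$ by a member $\tilde p$ of a fixed finite set of affine functions, such that $\|\nabla\tilde p\|\le1$ and $p-r/2\le\tilde p\le p$ on $\mathcal B$. Such a set exists because the answers are uniformly bounded. The result is a $(\delta+r)$-oracle. Round the output to $\mathcal G$.

By Proposition 1, for every finitely supported prior, some algorithm with this interface achieves

$$\max_if_i(x)\le2\delta+5r\tag{9}$$

with probability at least $0.9$.

With the given budget and interface, there are only finitely many deterministic decision trees. The instances therefore have only finitely many patterns of success and failure on these trees. Apply the minimax theorem to this finite game. It gives one distribution on trees that achieves (9) with probability at least $0.9$ on every promised instance. Randomized oracles are covered by conditioning on their randomness.

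**Problem (Max).** Let $\phi^*$ be the optimal value and put $r=\epsilon/8$. To test a level $\tau\in[-1,2]$, run the preceding algorithm $\mathcal O(\log(1/r))$ times on $f_i=\phi_i-\tau$. Query all $\phi_i$ at each output. Accept the level if, at some output, all reported values are at most $\tau+2\delta+5r$. That output has true objective value at most $\tau+3\delta+5r$.

Test $\tau=2$, and then bisect until the interval has length at most $r$. With probability at least $2/3$, every tested level $\tau\ge\phi^*+2r$ is accepted. The final accepted level is then at most $\phi^*+3r$, so its output is a $(3\delta+\epsilon)$-solution. The search adds two logarithmic factors to the query bound.

**Problem (Avg).** Let $\phi=\frac1m\sum_i\phi_i$ and $n=\min(m,d)$. Partition the components into groups $S_1,\dots,S_n$ of size at most $2m/n$. Define

$$F_j(x)=\frac nm\sum_{i\in S_j}\phi_i(x),\qquad \hat\phi_j(x,y)=\frac1{10}\Big(F_j(x)-2y_j+\frac2n\sum_{l=1}^ny_l\Big).$$

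The functions $\hat\phi_j$ satisfy Assumption 1 in dimension $d+n\le2d$. A query to a $(\delta/5)$-oracle for them costs at most $2m/n$ original queries.

The average of the $\hat\phi_j$ is $\phi(x)/10$. Hence $\max_j\hat\phi_j(x,y)\ge\phi(x)/10$, with equality at $y_j=F_j(x)/2\in[-1,1]$. Apply the result for (Max) with accuracy $\epsilon/10$. The $x$ part of its output is a $(6\delta+\epsilon)$-solution of (Avg). The query bound follows from $(2m/n)(2n+d)=\mathcal O(m+d)$. ∎

**Proof of Corollary 1.** Let

$$\mathcal L(u,\lambda)=\sum_ih_i(u_i)+\Big\langle\lambda,\sum_iA_iu_i-b\Big\rangle,\qquad \Gamma(\lambda)=-\min_u\mathcal L(u,\lambda).$$

The functions

$$\phi_i(x)=\frac1{5B^2\sqrt d}\Big(\frac{\langle Bx,b\rangle}m-\min_{u\in U_i}\big[h_i(u)+\langle Bx,A_iu\rangle\big]\Big)$$

satisfy Assumption 1, and a best response gives an exact oracle for them. Their average is $\Gamma(Bx)/(5mB^2\sqrt d)$, which is minimized at $\lambda^*/B\in\mathcal Q$.

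Theorem 1 finds $\lambda$ with $\Gamma(\lambda)-\Gamma(\lambda^*)\le\epsilon^2/(2B)$ within the stated bound. Strong convexity gives

$$\frac\mu2\|u(\lambda)-u^*\|^2\le\mathcal L(u^*,\lambda)-\mathcal L(u(\lambda),\lambda)=\Gamma(\lambda)-\Gamma(\lambda^*).$$

We return $u(\lambda)$, at a cost of $m$ further best responses. ∎

## Appendix C. Proof for Theorem 2

**The instance.** For a large absolute constant $c_0$, put

$$\kappa=c_0\sqrt{\log(md)/d},\qquad \delta_0=\kappa^2,\qquad T=\lfloor(4\alpha\delta_0)^{-2/3}\rfloor.$$

If $T=0$ there is nothing to prove. Otherwise $\kappa\le1$ and $T\le d/2$.

Choose a uniformly random orthonormal sequence $v_1,\dots,v_T$. Independently, choose independent uniform indices $i_1,\dots,i_T\in\{1,\dots,m\}$. Define

$$\zeta_t=T^{-1/2}\sum_{s\le t}v_s,\qquad Z_k=\operatorname{conv}\{0,\zeta_1,\dots,\zeta_k\},$$

$$\psi_1(x)=T^{-1/2}-\langle v_1,x\rangle,\qquad \psi_t(x)=\langle v_{t-1}-v_t,x\rangle\quad(t\ge2).$$

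Let $f_i$ be the maximum of $\kappa\operatorname{dist}(\cdot,Z_T)$ and the functions $\psi_t$ with $i_t=i$. Then $F=\max_if_i$ is nonnegative and vanishes at $\zeta_T\in\mathcal Q$.

We construct an oracle with error $\delta_0$. Multiplying the functions and answers by $\delta/\delta_0\le1/(3\sqrt d)$ then gives Assumption 1 and a $\delta$-oracle.

**The oracle.** It keeps a counter $k$, initially $0$. On a query $(i,x)$, it first increments $k$ as long as $k<T$ and $i_{k+1}=i$.

Let $y$ be the projection of $x$ onto $Z_k$. Put $D=\|x-y\|$ and $e=(x-y)/D$, with $e=0$ if $D=0$. Define

$$p_0(w)=\kappa\langle e,w-y\rangle-\delta_0.$$

The *ideal answer* is the function that is largest at $x$ among $p_0$ and the $\psi_t$ with $t\le k$ and $i_t=i$. Call the query *regular* if, for all $t>k$,

$$|\langle e,v_t\rangle|\le\kappa/2\qquad\text{and}\qquad\langle e,\zeta_t-\zeta_k\rangle\le\kappa.\tag{10}$$

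We check that the ideal answer to a regular query is legal. The projection property and (10) give $\langle e,w'-y\rangle\le\kappa$ for all $w'\in Z_T$. Therefore

$$p_0\le\kappa\operatorname{dist}(\cdot,Z_T)\le f_i.\tag{11}$$

Next, $p_0(x)=\kappa D-\delta_0$ and $D\ge\operatorname{dist}(x,Z_T)$. For $t\ge k+2$, both $v_{t-1}$ and $v_t$ are orthogonal to $y$, so (10) gives $\psi_t(x)\le\kappa D$. Finally, $\psi_{k+1}$ does not belong to $f_i$. Hence the answer is within $\delta_0$ of $f_i(x)$.

The actual oracle gives the ideal answer to regular queries and an exact answer otherwise.

**The ideal run.** It suffices to consider a deterministic algorithm with at most $(m-1)T/8$ queries. Give it ideal answers throughout. These depend only on $(i_t,v_t)_{t\le k}$.

Conditionally on the history and these pairs, the remaining vectors form a uniform orthonormal sequence in a space of dimension at least $d/2$. By concentration on the sphere, each inequality in (10) fails with probability at most $2e^{-d\kappa^2/16}$. For large $c_0$, with probability at least $0.95$, all queries are regular and the output $\hat x$ also satisfies (10) for the final counter. On this event the ideal and actual runs agree.

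Consider the moment when the counter becomes $t-1$. List the distinct indices that would be tried from then on if the counter stayed fixed, starting with the index of the current query, if there is one. Complete the list to a permutation, and let $R_t$ be the position of $i_t$. If the counter never becomes $t-1$, use a fixed permutation.

The list is independent of $i_t$, so $R_t$ is uniform on $\{1,\dots,m\}$. Reaching $k=T$ takes at least $\sum_t(R_t-1)$ queries. By Markov's inequality,

$$\mathbb P(k=T)\le\mathbb P\Big(\sum_t(m-R_t)\ge\tfrac78(m-1)T\Big)\le\frac47.$$

**The error.** Suppose that $k<T$ and that $\hat x$ satisfies (10). Then (10) and (11) give $\langle v_T,\hat x\rangle\le\kappa D\le F(\hat x)+\delta_0$. Also,

$$T\,F(\hat x)\ge\sum_t\psi_t(\hat x)=T^{-1/2}-\langle v_T,\hat x\rangle.$$

Thus $(T+1)F(\hat x)\ge T^{-1/2}-\delta_0\ge3\alpha T\delta_0$, and so $F(\hat x)>\alpha\delta_0$. The success probability is at most $4/7+0.05<2/3$. ∎

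## Appendix D. Proof for Theorem 3

For $M\succ0$ and $Q\succeq0$, the parallel sum [19] is $M\!:\!Q=M(M+Q)^{-1}Q$. It satisfies

$$v^T(M\!:\!Q)v=\min_o\big(\|o\|_M^2+\|v-o\|_Q^2\big).\tag{12}$$

We use a fixed point in the spirit of Lewis weights [20].

**Lemma 6.** *Let $H,Q_1,\dots,Q_m\succeq0$ and $\kappa>0$. Suppose that $\operatorname{rank}H+\frac\kappa m\sum_i\operatorname{rank}Q_i\le d/4$. Then there is a matrix $M$ with*

$$M=I+H+\frac\kappa m\sum_iM\!:\!Q_i\ \preceq\ I+H+\frac\kappa m\sum_iQ_i.\tag{13}$$

*Moreover, $\|u\|_M\le2\|u\|$ on a subspace of dimension at least $d/2$.*

*Proof.* By (12), $M\!:\!Q_i$ is increasing in $M$ and is at most $Q_i$. Iterating the equation in (13) from $I+H$ gives an increasing bounded sequence. Its limit is the required $M$.

We have $\operatorname{tr}(M^{-1}(M\!:\!Q_i))\le\operatorname{rank}Q_i$ and $\operatorname{tr}(M^{-1}H)\le\operatorname{rank}H$. Multiplying the equation in (13) by $M^{-1}$ and taking traces gives $\operatorname{tr}M^{-1}\ge3d/4$. Since $M\succeq I$, at least $d/2$ eigenvalues of $M$ are at most $4$. ∎

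We now prove Theorem 3.

*Proof.* Use the coordinates $w=2\sqrt d\,x$, so that every query has $\|w\|\le4d$. Put

$$k=\lceil\log d\rceil,\qquad \eta=\frac1{35\sqrt k},\qquad \kappa=\frac4{\eta^2},\qquad T=\Big\lfloor\frac d{10\kappa}\Big\rfloor,\qquad \theta=\frac1{4d}.$$

Suppose that the algorithm makes at most $T\lfloor m/4\rfloor$ queries. Divide them into $T$ rounds of at most $\lfloor m/4\rfloor$ queries each.

Each component is the maximum of zero and the affine pieces assigned to it. The adversary answers with the first maximal piece among those assigned so far. Initially $v_0=y=e_1$, and component $1$ has the piece $\psi_0(w)=1-\langle v_0,w\rangle$. After each round, the adversary adds $k$ pieces of the form

$$\psi_j(w)=\langle v_{j-1}-v_j,w\rangle-\theta.$$

Let $Q_i=\theta^{-2}\sum ww^T$, summed over the queries made so far to component $i$. At the start of each round, the adversary has a matrix $M$ given by Lemma 6 for the current $Q_i$. With $v$ denoting the latest $v_j$, it maintains

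$$\|v\|_M\le4,\qquad \|y\|_{M^{-1}}\le1+2\sqrt k,\qquad \langle v_j,y\rangle=1\ \text{ for all }j.\tag{14}$$

Initially this holds with $M=I$.

**The update after a round.** Let $Q_i'$ include the queries of the round. Put $H=yy^T$. After the last round, add $256\hat w\hat w^T$ to $H$, where $\hat w$ is the output of the algorithm.

The average rank of the $Q_i'$ is at most $T/4$, so Lemma 6 applies. It gives a matrix $M'$ with $\|M'\|=\mathcal O(d^5)$ and $\|y\|_{M'^{-1}}\le1$.

Write $v=a+b$ with $a=v$ and $b=0$. We perform the following step $k$ times, maintaining $\|a\|_M\le4$ and $\|b\|_{M'}\le3$.

Choose a component $i$ that was not queried in this round, has at most $2T$ queries in total, and satisfies

$$a^T(M\!:\!Q_i)a\le\eta^2\|a\|_M^2,\qquad b^T(M'\!:\!Q_i')b\le\eta^2\|b\|_{M'}^2.$$

By (13) and Markov's inequality, these four conditions exclude at most $m/4+m/8+m/4+m/4<m$ components. For the chosen component, $Q_i'=Q_i$. Let $a^+$ and $o$ be the minimizers in (12) for the two displayed quantities. Then

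$$\|a^+\|_M,\ \|a-a^+\|_{Q_i}\le\eta\|a\|_M,\qquad \|o\|_{M'},\ \|b-o\|_{Q_i}\le3\eta.\tag{15}$$

Choose a unit vector $u$ with $\|u\|_{M'}\le2$ that is orthogonal to the queries of component $i$, to all earlier $v_j$, to all earlier vectors $u$, and to $a^++o$. These are at most $2T+2kT+3<d/2$ linear conditions, so Lemma 6 provides such a vector. Set

$$b^+=o+u,\qquad v^+=a^++b^+,\qquad y^+=y+\big(1-\langle a^++o,y\rangle\big)u.$$

Assign the piece $\langle v-v^+,w\rangle-\theta$ to component $i$.

**Consistency.** At every earlier query $w$ of component $i$, (15) gives $|\langle v-v^+,w\rangle|\le7\eta\theta<\theta$. The new piece is negative there, so no earlier answer changes.

**The invariants.** We have $\|b^+\|_{M'}\le3\eta+2\le3$. The vector $y$ lies in the span of $v_0$ and the earlier vectors $u$, so the new $u$ is orthogonal to $y$. It follows that $\langle v^+,y^+\rangle=1$, and the earlier equalities in (14) are preserved.

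We claim that the coefficient of $u$ in $y^+$ lies in $[0,2]$. Suppose this holds for the earlier steps of the update. The vectors $u$ are orthonormal and $M,M'\succeq I$, so both $\|y\|_{M^{-1}}$ and $\|y\|_{M'^{-1}}$ are at most $1+4\sqrt k\le5\sqrt k$. By (15),

$$|\langle a^++o,y\rangle|\le7\eta\cdot5\sqrt k=1,$$

which proves the claim.

After the $k$ steps, $\|y\|_{M'^{-1}}\le1+2\sqrt k$. Also, for large $d$,

$$\|a\|_{M'}\le\|M'\|^{1/2}\cdot4\eta^k=\mathcal O\big(d^{5/2}\,35^{-\log d}\big)\le1.$$

Hence $\|v\|_{M'}\le4$, and (14) holds for the next round with $M'$ in place of $M$.

**The error.** At the end, $\|y\|\le2\sqrt{kT+1}\le2\sqrt d$, so $y$ corresponds to a point of $\mathcal Q$. Every component vanishes there.

The last choice of $H$ gives $|\langle v,\hat w\rangle|\le\|v\|_{M'}/16\le1/4$. Therefore

$$\sum_{j=0}^{kT}\psi_j(\hat w)=1-\langle v,\hat w\rangle-kT\theta\ge\frac12.$$

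There are at most $d$ pieces, so some component has value at least $1/(2d)$ at $\hat w$.

All $v_j$ have norm at most $7$. Dividing the components by $60d$ therefore gives Assumption 1 in the original coordinates. The error is at least $1/(120d^2)$ for (Max) and at least $1/(120md^2)$ for (Avg). Since $T\lfloor m/4\rfloor=\Omega(md/\log d)$, the theorem follows. ∎
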